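# A short proof of the local convergence of the Newton/log-barrier method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear independence, strict complementarity, second-order sufficiency and Lipschitz continuity of second derivatives, S. Wright proved that Newton's method converges quadratically to the local minimizer of the log-barrier function from a distance $O(\mu^\sigma)$, for any $\sigma>1$ and all small barrier parameters $\mu$. We give a short proof under the same assumptions, for a ball of radius proportional to $\mu$. It uses no subspace decomposition and no estimate of the barrier Hessian or its inverse. The barrier step is read as a Newton step for the primal-dual equations. These are affine in the multipliers, so the square of the multiplier error never appears. The same inequality leads to Wright's superlinear convergence result for linear objectives, when the method starts at an approximate barrier minimizer near the solution, $\mu$ is small and is reduced at a suitable rate, and the line searches stay strictly feasible.

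## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. The Newton/log-barrier method seeks a local solution $x^*$ of

$$\min f(x)\quad\text{subject to}\quad c(x)\ge0 \tag{1}$$

by following, as $\mu\downarrow0$, local minimizers $x(\mu)$ of

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x). \tag{2}$$

From a strictly feasible point $w$ it moves along the Newton direction

$$s=-P_{xx}(w;\mu)^{-1}P_x(w;\mu). \tag{3}$$

Since $P_{xx}$ varies rapidly near $x(\mu)$, the textbook theory guarantees convergence of unit steps only from a distance $O(\mu^2)$. The main theorem of S. Wright [13, Theorem 1] says that much more is true. Under the standard assumptions of Sect. 3, for any $\sigma>1$ and all small $\mu$, the unit-step iterates started within $C_0\mu^\sigma$ of $x(\mu)$ converge to it and satisfy

$$\|w_{t+1}-x(\mu)\|\le K\mu^{-1}\|w_t-x(\mu)\|^2, \tag{4}$$

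with $C_0$ and $K$ independent of $\mu$.

In Sect. 4 we prove this theorem, on the larger ball of radius $\delta\mu$ for a fixed $\delta>0$. The proof consists of one block elimination, one Taylor expansion and a one-line estimate of the multipliers.

The other conclusions of [13] follow with little extra work. Section 5 shows that a standard line search accepts the unit step on a ball of the same kind. Section 6 proves local superlinear convergence of the whole method for linear $f$, with a suitable schedule for $\mu$ and line searches that do not cross the boundary of the feasible set. Section 2 describes earlier work. No result of [13] or [14] is used in the proofs.

Norms are Euclidean, and $e$ is the vector of ones. For a scalar, vector or matrix $\beta$, we write $\beta=O(\alpha)$ if $\|\beta\|$ is at most a constant times $\alpha$. For positive quantities, $\beta=\Theta(\alpha)$ means that $\alpha=O(\beta)$ as well. The constants depend only on the problem and on fixed algorithmic parameters, never on the barrier parameter or the current point. The symbol $o(\cdot)$ refers to the limit in which the barrier parameters tend to zero, and is uniform in the same sense.

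## 2. Motivation

The proof in [13] works directly with the ill-conditioned matrix $P_{xx}$. It splits $\mathbb R^n$ into the span of the active constraint gradients and its orthogonal complement. It then estimates the blocks of the Hessian, its inverse, the gradient and a four-part Taylor remainder, and transfers the estimates to the splitting at the next iterate. This gives a recurrence for the lengths of the steps, which is summed to obtain (4).

We replace this argument by a combination of two known observations. The first is that (3) is the primal part of a primal-dual Newton step in which the multipliers have been set to $\mu/c_i(w)$; see Conn, Gould, and Toint [2] and the survey of Forsgren, Gill, and M. Wright [7]. Well-conditioned enlarged systems have long been used to study penalty and barrier methods, for example by Gould [8], Benchakroun, Dussault, and Mansouri [1], and Dussault [4].

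This observation alone is not enough. A primal error $d$ produces a multiplier error $h$ of order $\|d\|/\mu$, so the usual Newton bound $O(\|d\|^2+\|h\|^2)$ leads back to the radius $O(\mu^2)$. The second observation is that the term $\|h\|^2$ is absent, and the correct bound is $O(\|d\|^2+\|d\|\|h\|)$. This is familiar from the local theory of sequential quadratic programming; see Fletcher [6, Sect. 12.4]. Our point is that the two observations together give (4) at once.

Villalobos, Tapia, and Zhang compared the radii of convergence of Newton's method on the barrier and primal-dual systems. They found a barrier radius of order $\mu$ for nondegenerate linear programs [11] and extended their study to nonlinear programs [12]. We did not have access to the text of these two papers, so our comparison of proofs is with [13], and we claim no priority for the order of the radius.

The estimate for the first step after a reduction of $\mu$, Theorem 3(i) below, is due to S. Wright and Jarre [14]. As noted in [13], that step coincides with the extrapolation step of [1]. Here the estimate and (4) are two cases of one lemma. Heeman and Forsgren [9] review later work on extrapolation.

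## 3. Assumptions

This section collects standard material from Fiacco and McCormick [5], with the short proofs included. Put

$$\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad A(x)=[\nabla c_1(x)\mid\cdots\mid\nabla c_m(x)],$$

and let $C(x)=\operatorname{diag}(c(x))$ and $\Lambda=\operatorname{diag}(\lambda)$. Let $z^*=(x^*,\lambda^*)$ satisfy

$$\mathcal L_x(z^*)=0,\qquad c(x^*)\ge0,\qquad\lambda^*\ge0,\qquad(\lambda^*)^Tc(x^*)=0. \tag{5}$$

Number the constraints so that those active at $x^*$ are $1,\dots,q$, and let $\hat A$ consist of the first $q$ columns of $A$. Throughout the paper we make the assumptions of [13], namely linear independence, strict complementarity and second-order sufficiency:

$$\operatorname{rank}\hat A(x^*)=q, \tag{6a}$$

$$\lambda_i^*>0\quad\text{for } i\le q, \tag{6b}$$

$$u^T\mathcal L_{xx}(z^*)u>0\quad\text{whenever } u\ne0,\ \hat A(x^*)^Tu=0. \tag{6c}$$

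The primal-dual map and its Jacobian are

$$F(x,\lambda)=\begin{bmatrix}\nabla f(x)-A(x)\lambda\\ C(x)\lambda\end{bmatrix},\qquad
\nabla F(x,\lambda)=\begin{bmatrix}\mathcal L_{xx}(x,\lambda)&-A(x)\\ \Lambda A(x)^T&C(x)\end{bmatrix}. \tag{7}$$

We have $F(z^*)=0$, and $\nabla F(z^*)$ is nonsingular. Indeed, if $(u,v)$ is a null vector, the second block row and (6b) give $\hat A(x^*)^Tu=0$ and $v_i=0$ for $i>q$. The first block row then gives $u^T\mathcal L_{xx}(z^*)u=0$. Hence $u=0$ by (6c), and $v=0$ by (6a).

By smoothness and the inverse function theorem, there are constants $L,M$ and a product $\mathcal N$ of closed balls about $x^*$ and $\lambda^*$ such that $F(\mathcal N)$ is a neighborhood of $0$ and, for $z,z'\in\mathcal N$,

$$\|\nabla F(z)^{-1}\|\le M,\qquad\|\nabla F(z)-\nabla F(z')\|\le L\|z-z'\|, \tag{8a}$$

$$\|z-z'\|\le M\|F(z)-F(z')\|. \tag{8b}$$

For strictly feasible $x$, meaning $c(x)>0$, define

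$$\lambda(x,\mu)=\mu C(x)^{-1}e. \tag{9}$$

With $\lambda=\lambda(x,\mu)$, differentiation of (2) gives

$$P_x(x;\mu)=\mathcal L_x(x,\lambda),\qquad P_{xx}(x;\mu)=\mathcal L_{xx}(x,\lambda)+A(x)C(x)^{-1}\Lambda A(x)^T. \tag{10}$$

For each small $\mu>0$ there is a unique $z(\mu)=(x(\mu),\lambda(\mu))\in\mathcal N$ with

$$F(z(\mu))=(0,\mu e),\qquad\text{and then}\qquad z(\mu)=z^*+O(\mu). \tag{11}$$

In each product $\lambda_i(\mu)c_i(x(\mu))=\mu$, one factor is positive by continuity and (6b), so both are. Thus $x(\mu)$ is a strictly feasible stationary point of $P(\cdot;\mu)$.

Section 4 needs nothing more. The following lemma identifies $x(\mu)$ with the barrier minimizer near $x^*$ considered in [5, 13], and is used again in Sect. 6.

**Lemma 1.** *There is $r>0$ such that, for all small $\mu>0$, every $x$ with*

$$c(x)>0,\qquad\|x-x^*\|\le r,\qquad\|P_x(x;\mu)\|\le\mu \tag{12}$$

*satisfies $(x,\lambda(x,\mu))\in\mathcal N$ and $(x,\lambda(x,\mu))=z^*+O(\mu)$. Moreover, $x(\mu)$ is the only stationary point of $P(\cdot;\mu)$ within distance $r$ of $x^*$.*

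*Proof.* Write $\lambda=\lambda(x,\mu)$. For small $r$ we have $\lambda_i-\lambda_i^*=\lambda_i=O(\mu)$ when $i>q$. Also,

$$A(x)(\lambda-\lambda^*)=\mathcal L_x(x,\lambda^*)-P_x(x;\mu)=O(\|x-x^*\|+\mu).$$

By (6a), $\lambda-\lambda^*=O(\|x-x^*\|+\mu)$, so $(x,\lambda)\in\mathcal N$ when $r$ and $\mu$ are small. Since $F(x,\lambda)=(P_x(x;\mu),\mu e)$, the other claims follow from (8b). $\square$

## 4. Convergence of unit Newton steps to the barrier minimizer

We allow one barrier parameter $\mu>0$ in the Hessian and another, $\nu>0$, in the gradient. The main theorem uses only $\nu=\mu$, but the general case has the same proof and is needed in Sect. 6.

Let $w$ be strictly feasible and put $\lambda=\lambda(w,\mu)$. Suppose that $(w,\lambda)\in\mathcal N$ and that $z(\nu)$ is defined. Set $J=\nabla F(w,\lambda)$ and $B=[\,I\ \ A(w)C(w)^{-1}]$. Multiplying out with (7), (10) and (11), we find

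$$BJ=[\,P_{xx}(w;\mu)\ \ 0\,],\qquad B\,[F(z(\nu))-F(w,\lambda)]=-P_x(w;\nu). \tag{13}$$

Since $B$ has rank $n$ and $J$ is nonsingular, $P_{xx}(w;\mu)$ is nonsingular. Let $(p,v)$ solve the primal-dual Newton equation

$$J\begin{bmatrix}p\\v\end{bmatrix}=F(z(\nu))-F(w,\lambda). \tag{14}$$

Applying $B$ to both sides shows that

$$p=-P_{xx}(w;\mu)^{-1}P_x(w;\nu). \tag{15}$$

Now let $d=x(\nu)-w$ and $h=\lambda(\nu)-\lambda$. The map $F$ is affine in the multipliers, so its partial derivative $F_\lambda$ depends on $x$ alone, and

$$F(z(\nu))=F(w+d,\lambda)+F_\lambda(w+d)h.$$

Subtracting $F_x(w,\lambda)d+F_\lambda(w)h$ from both sides of (14) therefore gives

$$J\begin{bmatrix}p-d\\v-h\end{bmatrix}
=\big[F(w+d,\lambda)-F(w,\lambda)-F_x(w,\lambda)d\big]+\big[F_\lambda(w+d)-F_\lambda(w)\big]h.$$

The segment from $(w,\lambda)$ to $(w+d,\lambda)$ lies in $\mathcal N$. By (8a), the two terms on the right have norms at most $\frac12L\|d\|^2$ and $L\|d\|\|h\|$, and $\|J^{-1}\|\le M$. As $p-d=w+p-x(\nu)$, we have proved the following.

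**Lemma 2.** *Let $\mu,\nu>0$ with $z(\nu)$ defined, and let $w$ be strictly feasible with $(w,\lambda(w,\mu))\in\mathcal N$. Then $P_{xx}(w;\mu)$ is nonsingular, and the step (15) satisfies*

$$\|w+p-x(\nu)\|\le ML\,\|w-x(\nu)\|\,\big(\|w-x(\nu)\|+\|\lambda(w,\mu)-\lambda(\nu)\|\big). \tag{16}$$

It remains to estimate the multiplier error.

**Theorem 1.** *Under the assumptions of Sect. 3, there are positive constants $\delta,\bar\mu,K$ with the following property. If $0<\mu\le\bar\mu$ and $\|w_1-x(\mu)\|\le\delta\mu$, then the unit-step Newton iterates $w_1,w_2,\dots$ for $P(\cdot;\mu)$ are well defined and strictly feasible, and*

$$\|w_{t+1}-x(\mu)\|\le K\mu^{-1}\|w_t-x(\mu)\|^2\le\tfrac12\|w_t-x(\mu)\|,\qquad t\ge1. \tag{17}$$

*Hence they converge Q-quadratically to $x(\mu)$. In particular, for any $C_0>0$ and $\sigma>1$, these conclusions hold whenever*

$$\|w_1-x(\mu)\|\le C_0\mu^\sigma,\qquad0<\mu\le\min\{\bar\mu,(\delta/C_0)^{1/(\sigma-1)}\}.$$

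*Proof.* Let $\|w-x(\mu)\|=\eta\mu$ with $\eta\le\delta$. Since $\lambda(\mu)$ is bounded and $c$ is Lipschitz continuous near $x^*$, we have for every $i$ that

$$\frac{c_i(w)}{c_i(x(\mu))}=1+\frac{\lambda_i(\mu)}{\mu}\big[c_i(w)-c_i(x(\mu))\big]=1+O(\eta).$$

For small $\delta$ and $\bar\mu$, it follows that $w$ is strictly feasible, that

$$\lambda_i(w,\mu)=(1+O(\eta))\,\lambda_i(\mu),\qquad i=1,\dots,m, \tag{18}$$

and hence that $(w,\lambda(w,\mu))\in\mathcal N$. Lemma 2 with $\nu=\mu$ gives

$$\|w+s-x(\mu)\|\le ML\,\eta\mu\,\big(\eta\mu+O(\eta)\big)\le K\eta^2\mu$$

for a constant $K$. Keeping $K$ fixed, decrease $\delta$ so that $K\delta\le\frac12$. Then (17) holds for this step, and $w+s$ lies in the same ball. Induction completes the proof. $\square$

The last sentence of Theorem 1 is [13, Theorem 1], with no restriction on $C_0$. In [13] the constant $K$ is written $6C_2C_3$, where $C_2$ and $C_3$ are likewise unspecified constants independent of $\mu$.

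## 5. Acceptance of the unit step by a line search

Fix $0<\underline\gamma<\frac12$ and $\underline\gamma<\overline\gamma<1$. The line search of [13] tests the strong Wolfe conditions

$$P(w+\alpha s;\mu)\le P(w;\mu)+\underline\gamma\,\alpha\,s^TP_x(w;\mu), \tag{19a}$$

$$|s^TP_x(w+\alpha s;\mu)|\le-\overline\gamma\,s^TP_x(w;\mu). \tag{19b}$$

We check them at $\alpha=1$ by showing that the curvature of $P$ has small relative variation along the step. This device is familiar from the theory of self-concordance [10].

Let $\|w-x(\mu)\|=\eta\mu$, with $\eta$ and $\mu$ small. Fix $u\in\mathbb R^n$, and let $y$ be any point with $\|y-x(\mu)\|\le\eta\mu$. By (10),

$$u^TP_{xx}(y;\mu)u=u^T\mathcal L_{xx}(y,\lambda(y,\mu))u+\|b(y)\|^2,\qquad b_i(y)=\mu^{-1/2}\lambda_i(y,\mu)\nabla c_i(y)^Tu. \tag{20}$$

The Finsler–Debreu lemma [3] states that if a symmetric matrix $Q$ is positive definite on the null space of a matrix $G$, then $Q+\rho G^TG$ is positive definite for some $\rho>0$. By (6b) and (6c), it applies to $Q=\mathcal L_{xx}(z^*)$ and $G=\Lambda^*A(x^*)^T$. By (11), (18) and continuity, there is then a constant $\kappa>0$ with

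$$u^T\mathcal L_{xx}(w,\lambda(w,\mu))u+\rho\mu\|b(w)\|^2\ge\kappa\|u\|^2.$$

Once $\rho\mu\le\frac12$, this gives

$$u^TP_{xx}(w;\mu)u\ge\kappa\|u\|^2+\tfrac12\|b(w)\|^2. \tag{21}$$

Next, $\|y-w\|\le2\eta\mu$, and (18) gives $\lambda_i(y,\mu)=(1+O(\eta))\lambda_i(w,\mu)$. So the Lagrangian Hessians in (20) at $y$ and $w$ differ by $O(\eta)$, and

$$\|b(y)-b(w)\|=O(\eta)\,(\|b(w)\|+\|u\|).$$

The values of (20) at $y$ and $w$ thus differ by $O(\eta)(\|u\|^2+\|b(w)\|^2)$. By (21),

$$u^TP_{xx}(y;\mu)u=(1+O(\eta))\,u^TP_{xx}(w;\mu)u. \tag{22}$$

Put $\phi(\alpha)=P(w+\alpha s;\mu)$ and $D=s^TP_{xx}(w;\mu)s=-\phi'(0)$. By Theorem 1, the segment from $w$ to $w+s$ stays within $\eta\mu$ of $x(\mu)$. Hence (22) gives $\phi''=(1+O(\eta))D$ on $[0,1]$, and integration yields

$$\phi'(1)=O(\eta)D,\qquad\phi(1)-\phi(0)=-\big(\tfrac12+O(\eta)\big)D.$$

Both tests (19) therefore hold at $\alpha=1$ when $\eta$ is small. This proves the following extension of [13, Theorem 2].

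**Theorem 2.** *Given $\underline\gamma$ and $\overline\gamma$ as above, the constants $\delta$ and $\bar\mu$ of Theorem 1 can be decreased so that, whenever $0<\mu\le\bar\mu$ and $\|w-x(\mu)\|\le\delta\mu$, the matrix $P_{xx}(w;\mu)$ is positive definite, the segment from $w$ to $w+s$ is strictly feasible, and $\alpha=1$ satisfies (19).*

By (18) and (20), $P_{xx}=O(\mu^{-1})$ on this ball. Since $P_x(x(\mu);\mu)=0$ and $\|s\|\le2\eta\mu$, we also have

$$P_x(w;\mu)=O(\eta),\qquad s^TP_x(w;\mu)=O(\eta^2\mu). \tag{23}$$

## 6. Superlinear convergence for a linear objective

Suppose now that $f$ is linear. Then $q\ge1$, since otherwise $\mathcal L_{xx}(z^*)=0$, contrary to (6c). Fix $\rho_0>0$, $\rho_1\in(0,1)$ and $1<\tilde\sigma<\check\sigma<2$. The barrier parameter is reduced from $\mu_-$ to

$$\mu\in[\rho_0\mu_-^{\tilde\sigma},\ \rho_1\mu_-]. \tag{24}$$

Write $\Delta=\mu_--\mu$ and $\epsilon=\mu_-^{\check\sigma}/\mu$. Then

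$$\Delta=\Theta(\mu_-),\qquad\epsilon=O(\mu^{\check\sigma/\tilde\sigma-1})=o(1),\qquad\mu_-\le\mu_-^2/\mu=o(\epsilon). \tag{25}$$

As in the proof of [13, Theorem 6], the test (19b) is tightened to

$$|s^TP_x(w+\alpha s;\mu)|\le\min\{\mathrm{tol},\,-\overline\gamma\,s^TP_x(w;\mu)\},\qquad\mathrm{tol}=\frac{\mu_-^{\check\sigma+2}}{\mu^2}=\frac{\epsilon\mu_-^2}{\mu}. \tag{26}$$

We call $\alpha>0$ *acceptable* if (19a) and (26) hold and the segment from $w$ to $w+\alpha s$ is strictly feasible.

The segment condition makes explicit a restriction to local steps that is tacit in the proof of [13, Theorem 4]. Some such restriction is necessary. For example, when minimizing $x$ subject to $x(x+1)(x+2)\ge0$ near $x^*=0$, a jump to the barrier minimizer near $-2$ passes both (19a) and (26).

**Theorem 3.** *Let $f$ be linear, let $\mu_-$ be sufficiently small, and let $\mu$ satisfy (24). Suppose that $x$ satisfies (12) with $\mu_-$ in place of $\mu$. Then the Newton direction $s$ for $P(\cdot;\mu)$ at $x$ exists, and*

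*(i) $x+(\mu/\mu_-)s-x(\mu)=O(\mu_-^2)$;*

*(ii) the step length $\mu/\mu_-$ is acceptable;*

*(iii) every acceptable step length $\alpha=\tau\mu/\mu_-$ satisfies $\tau-1=O(\mu_-^{\check\sigma-1})$ and $x+\alpha s-x(\mu)=O(\mu_-^{\check\sigma})$.*

*Proof.* Since $f$ is linear, $P_{xx}(x;\mu)=(\mu/\mu_-)P_{xx}(x;\mu_-)$. This matrix is nonsingular by Lemmas 1 and 2, and

$$p:=(\mu/\mu_-)s=-P_{xx}(x;\mu_-)^{-1}P_x(x;\mu)$$

is a step of the form (15). Both $(x,\lambda(x,\mu_-))$ and $z(\mu)$ equal $z^*+O(\mu_-)$, so (16) gives (i). It also follows that $p=O(\mu_-)$.

We next describe the constraints along the ray. For $i\le q$, Lemma 1, (11) and (i) give

$$\lambda_i^*c_i(x)=\mu_-+O(\mu_-^2),\qquad\lambda_i^*c_i(x+p)=\mu+O(\mu_-^2).$$

Put $\ell(\tau)=\mu+(1-\tau)\Delta$ and $\bar\tau=2/(1-\rho_1)$. By Taylor's theorem, uniformly for $0\le\tau\le\bar\tau$,

$$\lambda_i^*\nabla c_i(x+\tau p)^Tp=-\Delta+O(\mu_-^2),\qquad\lambda_i^*c_i(x+\tau p)=\ell(\tau)+O(\mu_-^2). \tag{27}$$

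The inactive constraints stay bounded away from zero on this range. Since $\ell(\bar\tau)\le-\mu_-$, the point $x+\bar\tau p$ is infeasible, so every acceptable step has $\tau<\bar\tau$. Since $\ell\ge\mu$ on $[0,1]$ and $\mu_-^2=o(\mu)$, the segment from $x$ to $x+p$ is strictly feasible.

Let $\psi(\tau)=P(x+\tau p;\mu)$, for those $\tau\in[0,\bar\tau]$ at which $x+\tau p$ is strictly feasible. The first estimate in (27) also holds with the gradient evaluated at $x^*$, so (5) gives $\nabla f^Tp=-q\Delta+O(\mu_-^2)$. Therefore

$$\psi'(\tau)=-q\Delta+\sum_{i=1}^q\frac{\mu\,(\Delta+O(\mu_-^2))}{\lambda_i^*c_i(x+\tau p)}+O(\mu_-^2).$$

Let $H(\tau)$ be the harmonic mean of the $q$ positive denominators. It lies between the smallest and the largest of them, so

$$\frac{\psi'(\tau)}{q\Delta}=(1+O(\mu_-))\frac{\mu}{H(\tau)}-1+O(\mu_-),\qquad H(\tau)=\ell(\tau)+O(\mu_-^2). \tag{28}$$

In terms of $\psi$, the tests (19a) and (26) read

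$$\psi(\tau)-\psi(0)\le\underline\gamma\,\tau\,\psi'(0),\qquad|\psi'(\tau)|\le\min\{\epsilon\mu_-,\,-\overline\gamma\,\psi'(0)\}. \tag{29}$$

To prove (ii), take $\tau\in[0,1]$, so that $\mu\le\ell(\tau)\le\mu_-$. By (25) and (28),

$$\psi'(\tau)=-(1-\tau)\frac{q\Delta^2}{\ell(\tau)}+o(\epsilon\mu_-).$$

Thus $-\psi'(0)=\Theta(\mu_-)$ and $\psi'(1)=o(\epsilon\mu_-)$, which gives the second test in (29) at $\tau=1$. Since $\ell(\tau)\le\ell(0)$, we also have $\psi'(\tau)\le(1-\tau)\psi'(0)+o(\mu_-)$. Integrating,

$$\psi(1)-\psi(0)\le\tfrac12\psi'(0)+o(\mu_-),$$

which gives the first test because $\underline\gamma<\frac12$.

To prove (iii), let $\tau\mu/\mu_-$ be acceptable. By (25), (28) and (29), $\mu/H(\tau)=1+O(\epsilon)$, so $H(\tau)=\mu+O(\epsilon\mu)$. Hence

$$(1-\tau)\Delta=\ell(\tau)-\mu=O(\epsilon\mu+\mu_-^2)=O(\mu_-^{\check\sigma}).$$

This is the first claim. The second follows from it, from (i) and from $p=O(\mu_-)$. $\square$

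Wright's algorithm proceeds as follows once its initial minimization is complete. We omit the outer stopping test.

**Algorithm NLB** [13]. Given $\mu_0>0$ and a strictly feasible $x_0$ with $\|P_x(x_0;\mu_0)\|\le\mu_0$, repeat for $k=1,2,\dots$:

1. Put $\mu_-=\mu_{k-1}$, choose $\mu=\mu_k$ satisfying (24), and set $w_0=x_{k-1}$ and $t=0$.
2. While $\|P_x(w_t;\mu)\|>\mu$, compute the Newton direction $s_t$ at $w_t$ and choose an acceptable $\alpha_t$, taking $\alpha_t=1$ if that is acceptable. Set $w_{t+1}=w_t+\alpha_ts_t$ and increase $t$ by one.
3. Set $x_k=w_t$.

**Theorem 4.** *Let $f$ be linear, let $\mu_0$ be sufficiently small, and let $\|x_0-x^*\|\le r$, with $r$ as in Lemma 1. Let $T$ be the least integer with*

$$2^{T-1}(\check\sigma/\tilde\sigma-1)>1. \tag{30}$$

*Then Algorithm NLB is well defined and has the following properties.*

*(i) Each inner loop takes at most $T$ steps, and every step after the first has unit length.*

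*(ii) If each inner loop uses $\alpha_0=\mu_k/\mu_{k-1}$, then $\check\sigma$ may be replaced by $2$ in (30). In particular, two steps suffice when $\tilde\sigma<4/3$.*

*(iii) $\|x_k-x^*\|=\Theta(\mu_k)$. Hence the schedule $\mu_k=\rho_0\mu_{k-1}^{\tilde\sigma}$ gives $\|x_k-x^*\|=O(\|x_{k-1}-x^*\|^{\tilde\sigma})$.*

*Proof.* Assume inductively that $x_{k-1}$ satisfies (12) with parameter $\mu_{k-1}$, and put $\eta_t=\|w_t-x(\mu)\|/\mu$. By Theorem 3, an acceptable first step exists, and any such step gives $\eta_1=O(\epsilon)$. So $\eta_1\le\delta$ when $\mu_0$ is small.

Whenever $\eta_t\le\eta_1$, (23) gives $s_t^TP_x(w_t;\mu)=O(\epsilon^2\mu)$, whereas $\mathrm{tol}\ge\epsilon\mu$. Thus (26) reduces to (19b). By Theorem 2 the unit step is taken, and by Theorem 1, $\eta_{t+1}\le K\eta_t^2\le\eta_t$. This argument therefore applies at every step with $t\ge1$. If the loop reaches $t=T$, then (23), (25) and (30) give

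$$\|P_x(w_T;\mu)\|=O(\eta_T)=O\big(\eta_1^{2^{T-1}}\big)=o(\mu),$$

so it stops there. The final point is within $r$ of $x^*$, and so satisfies (12) with parameter $\mu_k$. This completes the induction and proves (i).

For (ii), the same argument applies with the sharper bound $\eta_1=O(\mu_-^2/\mu)=O(\mu^{2/\tilde\sigma-1})$ from Theorem 3(i).

For (iii), Lemma 1 gives $x_k-x^*=O(\mu_k)$ and shows that $\lambda(x_k,\mu_k)$ is bounded. Since $c_1(x^*)=0$, we also have $\mu_k=\lambda_1(x_k,\mu_k)\,c_1(x_k)=O(\|x_k-x^*\|)$. $\square$

With the first step length of (ii) and the schedule of (iii), each Newton step needs function and derivative values at only one new point. Convergence is then superlinear in the number of evaluations. As in [13], the same holds for any line search that finds an acceptable first step in a bounded number of trials.

## 7. Discussion

Neither power of $\mu$ in Theorem 1 can be improved in general. For the problem of minimizing $x$ subject to $x\ge0$, we have $x(\mu)=\mu$, and the Newton iterates satisfy

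$$w_{t+1}-\mu=-\mu^{-1}(w_t-\mu)^2.$$

The factor $\mu^{-1}$ is attained, and the step from $w_1=2\mu$ lands on the boundary.

One could also try to prove Theorem 1 from the Hessian comparison (22), in the manner of [10]. That route gives quadratic convergence in the norm defined by $\mu^{-1}P_{xx}$, whose eigenvalues in general range from order $\mu^{-1}$ to order $\mu^{-2}$. Direct conversion to the Euclidean norm then gives the factor $\mu^{-3/2}$ in (4), rather than $\mu^{-1}$. Lemma 2 gives the sharp factor without any Hessian comparison, which is why (22) is needed only for the line search.
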